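\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\ps}{p^{\star}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{Global convergence of gradient descent for overparameterized\\ Gaussian mixtures via conservation of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on the likelihood of an overparameterized Gaussian mixture whose weights are equal and frozen. Existing global guarantees for multi-component targets assume that the components are well separated, or rely on updating the weights throughout training. We show that neither is needed if one more scalar is trained: the common standard deviation. For every light-tailed target of finite Fisher information, and in particular for every finite Gaussian mixture with arbitrary covariances, randomly initialized gradient descent on a sufficiently wide mixture makes the Fisher divergence arbitrarily small. One final EM weight update then makes the KL divergence small. The proof rests on a conservation law: the entropy of the fitted means, measured in units of the standard deviation, is constant up to a finite-width defect. For identity-covariance targets we also give polynomial bounds. With $n$ components of standard deviation of order $1/\log n$, every local minimizer of bounded loss has Fisher divergence at most $n^{-1/9}$. In this setting the method reaches KL error $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ components, iterations and samples, at any separation.
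\end{abstract}

\section{Introduction}

Gaussian mixtures are usually fitted by the EM algorithm~\cite{DLR77} or one of its gradient variants. At the population level, these methods minimize the Kullback--Leibler (KL) divergence between a target, or \emph{teacher}, density $\ps$ on $\R^d$ and a fitted \emph{student} mixture. The loss is nonconvex in the means. When student and teacher have the same number of components, it has bad local minima that attract random initializations~\cite{Jin16}. A central conjecture in the area is that adding student components removes this obstacle~\cite{CSXZ24,ZXFD25}.

The conjecture holds for a single Gaussian teacher~\cite{XFD24}. It also holds for $n$ students and teacher means separated by order $\sqrt{dn}$, when the weights are reoptimized at every step~\cite{ZXFD25}. Wang, Charisopoulos and Fazel~\cite{WCF26} accelerated the last phase of that method by freezing the weights and interleaving Polyak steps. Their analysis begins once the students have been matched to the teachers, and its accuracy is limited by the error in the frozen weights.

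We consider frozen weights from the very first step. The student and its loss are
\begin{equation}\label{eq:model}
p=p_{\mu,\sigma}:=\frac1n\sum_{i=1}^n\phi_\sigma(\cdot-\mu_i),
\qquad
\loss(\mu,\sigma):=\KL{\ps}{p_{\mu,\sigma}},
\end{equation}
where $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_d)$. This problem has no convex block of variables, so all progress must come from moving components. It also has suboptimal stationary points at every width.

\subsection{Our contributions}
The question we address is the following.
\begin{center}
\begin{minipage}{0.82\textwidth}\centering\itshape
Can plain gradient descent, started at random, move the components of an overparameterized mixture onto an arbitrary target?
\end{minipage}
\end{center}
We show that it can. We measure progress by the Fisher divergence
\[
\Fi(\mu,\sigma):=\E_{X\sim\ps}\,|\nabla\log\ps(X)-\nabla\log p(X)|^2 .
\]
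After a single EM weight update, the KL error is at most $\sigma^2\Fi/2$ (Lemma~\ref{lem:reweight}). Our results are:
\begin{enumerate}[(i)]
\item A conservation law for the entropy of the student means, with an exact finite-width form (Proposition~\ref{prop:law}).
\item Global convergence of gradient descent on $(\mu,\sigma)$ for every light-tailed target of finite Fisher information (Theorem~\ref{thm:global}). No noise is injected, and convergence of the trajectory is not assumed.
\item For identity-covariance teachers and $\sigma\asymp1/\log n$, a landscape without spurious local minima (Theorem~\ref{thm:landscape}) and a $1/T$ rate at polynomial width (Theorem~\ref{thm:rate}). The constants do not depend on the number, weights or separation of the teacher components.
\end{enumerate}
These results have limits. They give approximation to accuracy $\varepsilon$, with a width that depends on $\varepsilon$ and constants that depend on $d$. Theorem~\ref{thm:global} has no rate. Neither convergence theorem covers a student whose variance is frozen at the teacher's value.

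\paragraph{Notation and basic constructions.}
We write $s:=\sigma^2$ and $u:=\log(\ps/p)$, so that $\loss=\E u$ and $\Fi=\E|\nabla u|^2$. Unmarked expectations are over $X\sim\ps$. The responsibilities are $\psi_i(x):=\phi_\sigma(x-\mu_i)/(np(x))$. The velocity of the $i$th mean and the root mean square speed are
\[
v_i:=-n\nabla_{\mu_i}\loss,\qquad G:=\Big(\frac1n\sum_i|v_i|^2\Big)^{1/2}.
\]
For a vector field $b$ on $\R^d$, we set $\langle b,v\rangle:=\frac1n\sum_ib(\mu_i)\cdot v_i$ and $\bar b(x):=\sum_i\psi_i(x)b(\mu_i)$. The trace of the Hessian of $\loss$ in the means is $\Delta_\mu\loss$. Assumptions (A1)--(A4) are listed in Appendix~\ref{app:assumptions}.

\section{Related work}

\paragraph{Gradient EM and overparameterization.}
The closest results are those of~\cite{XFD24,ZXFD25,WCF26}. For $m$ separated teachers with comparable weights, Zhou et al.~\cite{ZXFD25} obtain exact recovery with $O(m\log m)$ students. That is far fewer than we use, but the argument needs both separation and weight optimization. Zhang et al.~\cite{ZZXFD26} show that in high dimension random initialization can fail even at large separation. Our results concern fixed dimension and arbitrary overlap.

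\paragraph{Mean-field optimization.}
As $n\to\infty$, gradient descent on the means becomes a Wasserstein gradient flow. The classical route to global optimality for such flows assumes homogeneity and convergence of the flow~\cite{CB18}. Other routes add noise~\cite{MMN18} or let the weights move much faster than the locations~\cite{Chi22}.For Gaussian mixtures, Yan, Wang and Rigollet~\cite{YWR24} combine transport with reweighting. Wang et al.~\cite{WJLLWY26} establish convergence and optimality results for that iteration on the sample likelihood. They also show that, without reweighting, a Gaussian initialization can have a suboptimal limit; the variance is fixed in their model. Transport of Gaussian components with trained covariances appears in variational inference~\cite{LCBBR22}. We are not aware of an earlier global guarantee for noiseless transport without reweighting on general targets.

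\paragraph{Conservation laws and entropy methods.}
Symmetries of neural networks give conserved quantities for gradient flow~\cite{DHL18,MGP23}. Our law is of the same kind, with the heat flow as the symmetry. We borrow the idea of tracking the \emph{joint} density of a deterministic particle system from the analysis of Stein variational gradient descent in~\cite{BBG25}. That particles with narrow kernels imitate a diffusion is the principle behind blob methods~\cite{CCP19}. Our posterior moment bounds, and the use of a regularized weight to interpolate between derivatives, follow Jiang and Zhang~\cite{JZ09}.

\section{Main results}

The results fall into two parts.

\paragraph{Trained variance.}
A conservation law prevents the means from collapsing onto a null set. Analyticity shows that a gradient can vanish on a larger set only when the student has the teacher's score.

\paragraph{Small frozen variance.}
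For narrow students, the Laplacian of the loss is negative at every stationary point of bounded loss that is not nearly optimal. The resulting expansion of volume gives a rate.

\subsection{Overparameterization, collapse and conservation}
Take $\ps=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ with $a\neq0$. The student with all means at $0$ and $\sigma^2=1+a^2$ is stationary for every $n$. So no {\L}ojasiewicz inequality holds globally, and we must explain why trajectories avoid collapsed configurations.

Consider the gradient flow $\dot\mu_i=v_i$, $\dot\sigma=-\partial_\sigma\loss/d$. Its velocities have the form
\[
v_i=\nabla D(\mu_i),\qquad D:=\phi_\sigma*(\ps/p).
\]

\begin{proposition}[Conservation law; see Lemma~\ref{lem:identities}]\label{prop:law}
At every $(\mu,\sigma)$,
\begin{equation}\label{eq:law}
\frac1n\sum_i\dv_{\mu_i}v_i=d\,\frac{\dot\sigma}{\sigma}-S,
\qquad
S:=\frac1{s^2}\,\E\sum_i\psi_i(X)^2|X-\mu_i|^2 .
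\end{equation}
\end{proposition}

The left side is the rate at which volume in the space of means expands, per component. The defect $S$ is small when each data point is shared among many students. Formally, then, an infinitely wide student whose means have density $\rho$ conserves
\[
-\int\rho\log\rho\;-\;d\log\sigma .
\]
The underlying symmetry is that adding Gaussian noise to the means, while lowering $\sigma^2$ by the same amount, leaves $p$ unchanged. The proofs use only the exact identity~\eqref{eq:law}.

\subsection{From conservation to arbitrary targets}
Let $z_k=(\mu^{(k)},\sigma^{(k)})$ be the iterates of Algorithm~\ref{alg}. It takes $k_T:=\lceil T/\eta\rceil$ steps of size $\eta=n^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Write $\operatorname{avg}$ for the average over $0\le k<k_T$. Let
\[
\widehat p:=\sum_i\pi_i\,\phi_\sigma(\cdot-\mu_i),\qquad \pi_i:=\E\,\psi_i(X),
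\]
be the student after one EM weight update, and let $\widehat p_k$ be this density at $z_k$.

\begin{theorem}[Global convergence]\label{thm:global}
Let the teacher satisfy {\rm(A1)} and the initialization satisfy {\rm(A3)}, and train both $\mu$ and $\sigma$. For every $\varepsilon>0$ there is $T_0$ such that, for each fixed $T\ge T_0$, with probability tending to one as $n\to\infty$,
\[
\operatorname{avg}\,\Fi(z_k)\le\varepsilon
\qquad\text{and}\qquad
\operatorname{avg}\,\KL{\ps}{\widehat p_k}\le\varepsilon .
\]
\end{theorem}

Every finite mixture of nondegenerate Gaussians satisfies (A1). Assumption (A3) allows any bounded initial density with a second moment. For instance, all means may start in a tiny ball far from the data.

\subsection{Landscape and rates for a small frozen variance}
We now take the teachers of~\cite{ZXFD25,WCF26}, with no separation or nondegeneracy condition. That is, $\ps=\nu*\phi_1$ for an arbitrary probability measure $\nu$ on a ball of radius $R$. This is Assumption (A2).

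\begin{theorem}[No spurious local minima]\label{thm:landscape}
Assume {\rm(A2)} and fix $L_0$. There is $A_0=A_0(d,R,L_0)$ such that the following holds for each fixed $A\ge A_0$, all large $n$, and $\sigma=A/\log n$. If
\[
\loss(\mu,\sigma)\le L_0,\qquad\nabla_\mu\loss=0,\qquad\Delta_\mu\loss\ge0,
\]
then $\Fi(\mu,\sigma)\le n^{-1/9}$. In particular, this bound holds at every local minimizer of $\loss(\cdot,\sigma)$ with loss at most $L_0$.
\end{theorem}

\begin{theorem}[Polynomial time and width]\label{thm:rate}
Assume {\rm(A2)--(A4)}, and freeze $\sigma=A/\log n$ for a sufficiently large fixed $A$. Let $1\le T\le n^{1/9}$. With probability tending to one as $n\to\infty$,
\[
\operatorname{avg}\,\Fi(z_k)\le\frac{C\log^2n}{T}
\qquad\text{and}\qquad
\operatorname{avg}\,\KL{\ps}{\widehat p_k}\le\frac CT .
\]
If $T=n^{1/9}$, then also $\loss(z_{k_T})\le C/\log n$, with no weight update. The constant $C$ depends only on $d$, $R$, $A$ and the initial density.
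\end{theorem}

Thus KL error $\varepsilon$ is reached with $n=O(\varepsilon^{-9})$ components and $\mathrm{poly}(1/\varepsilon)$ gradient steps. The exponents do not depend on $d$.

\paragraph{Proof sketch.}
For every bounded or Lipschitz field $b$, integration by parts gives
\begin{equation}\label{eq:master}
Q+\langle b,v\rangle=\Fi+\E\big[\nabla u\cdot(\bar b-\nabla\log\ps)\big],
\qquad Q:=-\partial_\sigma\loss/\sigma .
\end{equation}
We use~\eqref{eq:law} and~\eqref{eq:master} in three ways.
\begin{enumerate}
\item When $\sigma$ is small, $\bar b\approx b$. Taking $b\approx\nabla\log\ps$ shows that a large Fisher divergence forces either fast motion of the means or growth of $\sigma$. Both have a finite budget.
\item When $\sigma$ is not small, slow motion with a large Fisher divergence forces many means to lie near the zero set of a nonzero analytic function. Such configurations have tiny volume, so~\eqref{eq:law} makes them improbable.
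\item For a frozen variance, let $b$ be the score of the density $q$ with $q*\phi_\sigma=\ps$. The last term in~\eqref{eq:master} is then a small multiple of $\Fi$, up to a polynomially small error. The log-density of the means relative to $q^{\otimes n}$ becomes a Lyapunov function.
\end{enumerate}

\section{Implementation}

\begin{algorithm}[h]
\caption{Gradient descent with frozen weights}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: width $n$, stepsize $\eta$, horizon $T$, initial density $\rho_0$.
\State \textbf{Initialize}: $\mu_i^{(0)}\sim\rho_0$ and $\sigma^{(0)}\sim\mathrm{Unif}[1,2]$, all independent.
\For{$k=0,\dots,k_T-1$}
\State $\mu^{(k+1)}:=\mu^{(k)}-\eta\,n\,\nabla_\mu\loss(z_k)$
\State $\sigma^{(k+1)}:=\sigma^{(k)}-(\eta/d)\,\partial_\sigma\loss(z_k)$
\EndFor
\State \textbf{Output}: $\widehat p_k$ for a uniformly random $k<k_T$.
\end{algorithmic}
\end{algorithm}

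In the frozen variant, $\sigma^{(k)}=A/\log n$ for all $k$. The mean update is a gradient EM step, and the factor $n$ compensates for the weights $1/n$.

\begin{remark}[Finite samples]\label{rem:samples}
Theorems~\ref{thm:global} and~\ref{thm:rate} remain true if the gradient steps use the empirical negative log-likelihood of one batch of $n^{C_1}$ samples, independent of the initialization. Here $C_1$ is an absolute constant. This is proved in Lemma~\ref{lem:discrete}.
\end{remark}

\subsection*{Discussion and future work}
Training the variance makes gradient descent on the means globally convergent for wide mixtures. Three questions remain open here: (i) a polynomial rate when $\sigma$ is trained; (ii) whether the loss itself tends to zero in Theorem~\ref{thm:global}, which would require ruling out means stranded in the far tails; and (iii) EM with unit steps, for which volume is no longer nearly conserved.

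\appendix

\section{Background}

\subsection{Notation and standing assumptions}\label{app:assumptions}
\begin{description}
\item[(A1)] (\textbf{General teacher}.) The density $\ps$ is positive and $C^1$. Its Fisher information $\Fi^\star:=\E|\nabla\log\ps|^2$ is finite, and $\E e^{a|X|}<\infty$ for all $a$.
\item[(A2)] (\textbf{Location mixture}.) $\ps=\nu*\phi_1$, where $\nu$ is a probability measure on $B_R$ and $R\ge1$. This implies (A1).
\item[(A3)] (\textbf{Initialization}.) The density $\rho_0$ is bounded and has a finite second moment.
\item[(A4)] (\textbf{Coverage}.) $\rho_0(x)\ge ce^{-C|x|^2}$ for some $c,C>0$. Any nondegenerate Gaussian qualifies, as does $\ps$ under (A2).
\end{description}
Here $B_r$ is the closed ball of radius $r$ about the origin. The symbols $c$, $C$ and $\lesssim$ involve constants that depend only on $d$, $\ps$, $\rho_0$ and a loss bound $L_0$. Under (A2), they depend on $\ps$ only through $R$. Tensors carry the Frobenius norm.

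Let $\rho:=\frac1n\sum_i\delta_{\mu_i}$, so that $p=\rho*\phi_\sigma$. Given $X=x$, let $\Theta$ have the posterior law $\phi_\sigma(x-\theta)\rho(d\theta)/p(x)$. We write $\E_\rho[\,\cdot\mid x]$ for its expectation, and use the same notation for other mixing measures. Then $\bar b(x)=\E_\rho[b(\Theta)\mid x]$, and
\begin{equation}\label{eq:tweedie}
\nabla\log p(x)=\frac{\E_\rho[\Theta-x\mid x]}s,\qquad
\frac{\Delta p(x)}{p(x)}=\frac{\E_\rho[|\Theta-x|^2\mid x]}{s^2}-\frac ds .
\end{equation}
Finally, put $\tilde p:=(2\pi s)^{d/2}p\le1$ and $S(x):=s^{-2}\sum_i\psi_i(x)^2|x-\mu_i|^2$, so that $S=\E\,S(X)$.

\subsection{Auxiliary results}
We use three published inequalities.
\begin{fact}[\cite{Gro75}]\label{fact:lsi}
If $\phi=\phi_\sigma(\cdot-\mu)$ and $P$ is a positive $C^1$ density, then $\KL P\phi\le\frac s2\int P\,|\nabla\log(P/\phi)|^2$.
\end{fact}
\begin{fact}[\cite{BGMZ18}]\label{fact:poincare}
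Under {\rm(A2)}, $\operatorname{Var}w(X)\le e^{4R^2}\,\E|\nabla w|^2$ for locally Lipschitz $w$.
\end{fact}
\begin{fact}[see \cite{CCW99}]\label{fact:sublevel}
If $g$ is smooth and $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then the subset where $|g|\le\gamma$ has measure at most $C_j(\gamma/c)^{1/j}$.
\end{fact}

\begin{lemma}[Basic identities]\label{lem:identities}
Under {\rm(A1)}, identities~\eqref{eq:law} and~\eqref{eq:master} hold. Moreover,
\begin{gather*}
Q=\E[\Delta p/p],\qquad -\Delta_\mu\loss=Q-S,\qquad \E|\Theta-X|^2=sd+s^2Q,\\
\langle b,v\rangle=\E[\nabla u\cdot\bar b],\qquad \tfrac12(\Fi-\Fi^\star)\le Q\le2\Fi+\Fi^\star .
\end{gather*}
\end{lemma}
\begin{proof}
The heat equation $\partial_\sigma p=\sigma\Delta p$ gives the formula for $Q$. Then~\eqref{eq:tweedie} gives the formula for $\E|\Theta-X|^2$. Differentiating twice in each mean,
\begin{equation}\label{eq:lap}
\sum_i\Delta_{\mu_i}\log p(x)=\sum_i(\psi_i-\psi_i^2)\frac{|x-\mu_i|^2}{s^2}-\frac ds=\frac{\Delta p(x)}{p(x)}-S(x).
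\end{equation}
Hence $-\Delta_\mu\loss=Q-S$. This is~\eqref{eq:law}, because $d\,\dot\sigma/\sigma=Q$.

If $F$ and its derivative have polynomial growth, then $\E[\dv F]=-\E[F\cdot\nabla\log\ps]$. We have $\nabla\psi_i=\psi_i\,((\mu_i-x)/s-\nabla\log p)$, so
\[
v_i=n\,\E[\psi_i\,(X-\mu_i)]/s=n\,\E[\psi_i\nabla u].
\]
This gives the formula for $\langle b,v\rangle$. Next, $\Delta p/p=\dv\nabla\log p+|\nabla\log p|^2$, so
\[
Q=-\E[\nabla u\cdot\nabla\log p]=\Fi-\E[\nabla u\cdot\nabla\log\ps].
\]
This proves~\eqref{eq:master}. The bounds on $Q$ follow by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[One weight update]\label{lem:reweight}
$\KL{\ps}{\widehat p}\le s\,\Fi/2$.
\end{lemma}
\begin{proof}
Let $\phi_i:=\phi_\sigma(\cdot-\mu_i)$ and $P_i:=\psi_i\ps/\pi_i$. Then $\ps=\sum_i\pi_iP_i$ and $\nabla\log(P_i/\phi_i)=\nabla u$. By joint convexity of the KL divergence and Fact~\ref{fact:lsi},
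\[
\KL\ps{\widehat p}\le\sum_i\pi_i\KL{P_i}{\phi_i}\le\frac s2\sum_i\pi_i\int P_i|\nabla u|^2=\frac s2\,\Fi.\qedhere
\]
\end{proof}

\begin{lemma}[Posterior bounds]\label{lem:posterior}
\begin{enumerate}[(a)]
\item For every nonzero mixing measure $\rho$ of mass at most one, and every $y\ge0$,
\[
\Prob\big(|\Theta-x|^2\ge2s(\log(1/\tilde p(x))+y)\mid x\big)\le e^{-y}.
\]
Also $\E_\rho[|\Theta-x|^2\mid x]\le2s\log(1/\tilde p(x))$.
\item If $\loss\le L_0$, then there are constants $\bar\sigma,r_0,m_0>0$ such that
\begin{equation}\label{eq:bulk}
\sigma\le\bar\sigma\qquad\text{and}\qquad\rho(B_{r_0})\ge m_0 .
\end{equation}
\item Condition~\eqref{eq:bulk} implies $\tilde p(x)\ge m_0e^{-(|x|+r_0)^2/(2s)}$, and therefore
\[
\E_\rho[|\Theta-x|^2\mid x]\lesssim1+|x|^2,\qquad|\nabla\log p(x)|\lesssim(1+|x|)/s.
\]
For the student~\eqref{eq:model}, it also implies $S(x)\lesssim\min\{1/(sn\tilde p(x)),\,(1+|x|^2)/s^2\}$.
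\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply the Markov and Jensen inequalities to $\E_\rho[e^{|\Theta-x|^2/(2s)}\mid x]\le1/\tilde p(x)$.

(b) Choose a ball $B$ with $\int_B\ps\ge1/2$. Data processing gives $\loss\ge-\frac12\log\int_Bp-\log2$, so $\int_Bp\ge c$. Since $p\le(2\pi s)^{-d/2}$, this bounds $\sigma$. Components outside a large enough ball $B_{r_0}$ then contribute at most $c/2$ to $\int_Bp$.

(c) The first bounds follow from (a) and~\eqref{eq:tweedie}. With $y_i:=|x-\mu_i|^2/s$, we have $\psi_iy_i=y_ie^{-y_i/2}/(n\tilde p)\le1/(n\tilde p)$. This gives the first bound on $S(x)$. The second follows from $\psi_i^2\le\psi_i$.
\end{proof}

The next lemma transfers differential identities to the iterates. Let $V$ be the vector field with $z_{k+1}=z_k+\eta V(z_k)$ in the population algorithm. In the frozen variant, $z$ consists of $\mu$ alone. Put
\[
\mathcal K:=\{\max_i|\mu_i|\le n^2,\ 1/n\le\sigma\le n\},\qquad M_j(z):=\frac1n\sum_i|\mu_i|^j .
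\]
Let $\mathcal E$ be the event $\{\loss(z_0)\le L_0-1,\ M_2(z_0)\le1+\int|x|^2\rho_0\}$.

\begin{lemma}[Discretization and sampling]\label{lem:discrete}
In the setting of Theorem~\ref{thm:global} or~\ref{thm:rate}, the following hold on $\mathcal E$ for large $n$ and all $k\le k_T$.
\begin{enumerate}[(a)]
\item $z_k\in\mathcal K$ and $\loss(z_k)+\sum_{j<k}\eta\,G(z_j)^2\le L_0$. If $\sigma$ is trained, then $\sigma^{(k)}\ge e^{-C(1+T)}$.
\item Let $F=\loss$, or let $F$ have first and second derivatives bounded by $n^{10}$ on $\mathcal K$. Then
\[
F(z_k)-F(z_0)=\sum_{j<k}\eta\,(\nabla F\cdot V)(z_j)+O(n^{-2}).
\]
\item The law of $z_k$ restricted to $\mathcal E$ has a density $f_k$, and
\[
\log f_k(z_k)=\log f_0(z_0)-\sum_{j<k}\eta\dv V(z_j)+O(n^{-2}).
\]
\end{enumerate}
For the empirical algorithm of Remark~\ref{rem:samples}, the same statements hold conditionally on the sample, outside an event of vanishing probability.
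\end{lemma}
\begin{proof}
The $z$-derivatives of $\log p(x)$ of orders one to three are polynomials in $\psi_i$, $x-\mu_i$ and $1/\sigma$. On $\mathcal K$ they are therefore at most $n^{C'}(1+|x|)^6$ for large $n$, with $C'$ absolute. After enlarging $C'$, both $V$ and its derivative are at most $n^{C'}$ on $\mathcal K$.

Let $\widehat V$ be the empirical field. Truncate the samples at $|X|\le n$, which has a superpolynomially small effect by (A1). Apply Hoeffding's inequality on a polynomially fine grid in $\mathcal K$; the grid has $e^{O(nd\log n)}$ points. For $C_1$ large, this gives $\|\widehat V-V\|_{C^1(\mathcal K)}\le n^{-C_0}$ with probability tending to one. In the population case, set $\widehat V=V$.

Take $C_0$ large. Each step from $\mathcal K$ then has length at most $n^{-3}$. While the iterates stay in the convex set $\mathcal K$, Taylor's formula shows that a step changes $F$ by $\eta\nabla F\cdot V+O(\eta n^{-3})$. The map $z\mapsto z+\eta\widehat V(z)$ is injective on $\mathcal K$, and its log-Jacobian is $\eta\dv V+O(\eta n^{-3})$. Since $T\le n$, this proves (b) and (c) as long as the iterates remain in $\mathcal K$.

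Taking $F=\loss$ gives the energy bound in (a). Hence $\sigma^{(k)}\le\bar\sigma$, and Cauchy--Schwarz gives $|\mu_i^{(k)}|\lesssim\sqrt{n(1+T)}\lesssim n$. If $\sigma$ is trained, $F=\log\sigma$ and $Q\ge-\Fi^\star/2$ give the lower bound on $\sigma^{(k)}$. So the next iterate also lies in $\mathcal K$, and we conclude by induction.
\end{proof}

\section{Convergence with a trained variance}

We first show that slow, suboptimal configurations occupy little volume.

\begin{lemma}[Volume of bad configurations]\label{lem:volume}
Assume {\rm(A1)} and fix $\varepsilon,\sigma_1>0$. For $\gamma\in(0,1)$ and $M\ge1$, let
\[
\mathcal B:=\{z:\ \loss\le L_0,\ \ \sigma\ge\sigma_1,\ \ \Fi\ge\varepsilon,\ \ G\le\gamma,\ \ M_1\le M\}.
\]
There are $c_2,C_2>0$, independent of $\gamma$, $M$ and $n$, such that
\[
\operatorname{vol}(\mathcal B)\le C_\gamma\,(C_2M^d\gamma^{c_2})^n,
\]
where $C_\gamma$ is independent of $M$ and $n$.
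\end{lemma}
\begin{proof}
Constants in this proof may depend on $\varepsilon$ and $\sigma_1$.

\emph{A compact family of velocity fields.} Consider all pairs $(\rho,\sigma)$ in which $\rho$ has mass at most one, $\sigma\ge\sigma_1$, and~\eqref{eq:bulk} holds. They form a compact set under vague convergence of $\rho$. For each $x$, both $p(x)$ and $\nabla p(x)$ are continuous on this set. By Lemma~\ref{lem:posterior}(c) and dominated convergence, so is $\Fi$. For $\theta\in\mathbb C^d$, the same lemma gives
\[
|\phi_\sigma(x-\theta)|/p(x)\le C\exp\big(C|x|(1+|\theta|)+C|\theta|^2\big).
\]
By (A1), $D(\theta)=\E[\phi_\sigma(X-\theta)/p(X)]$ is entire. It depends continuously on $(\rho,\sigma)$, uniformly on compact subsets of $\mathbb C^d$.

If $D$ equals a constant $\kappa$, then $\phi_\sigma\,\ps/p$ and $\kappa\phi_\sigma$ have the same Laplace transform. So $\ps/p=\kappa$ and $\Fi=0$. Consequently
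\[
\mathcal V:=\{\nabla D:\ \Fi\ge\varepsilon\}
\]
is a compact family of analytic vector fields that does not contain zero.

\emph{Sublevel sets.} Fix $U\in\mathcal V$ and $\theta\in B_{r_0}$. Some coordinate of $U$ has a nonzero directional derivative at $\theta$, of some order $j\ge0$. This derivative stays bounded away from zero on a ball around $\theta$, for all fields near $U$. If $j=0$, small sublevel sets miss that ball. Otherwise, apply Fact~\ref{fact:sublevel} along parallel lines. A finite cover of $\mathcal V\times B_{r_0}$ gives
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{\theta\in B_{r_0}:|U(\theta)|\le t\}\le Ct^{c}\qquad(U\in\mathcal V,\ t>0).
\end{equation}

\emph{Counting.} Choose a finite $\gamma$-net of $\mathcal V$ in the uniform norm on $B_{r_0}$. Let $z\in\mathcal B$. By~\eqref{eq:bulk} and Markov's inequality, at least $m_0n/2$ means lie in $B_{r_0}$ and satisfy $|\nabla D(\mu_i)|\le\gamma\sqrt{2/m_0}$. For some $U$ in the net, all these means lie in $\{\theta\in B_{r_0}:|U|\le C\gamma\}$. There are at most $2^n$ choices for their indices.

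To integrate the remaining means, use $\one\{M_1\le M\}\le\exp(n-\sum_i|\mu_i|/M)$. With~\eqref{eq:sublevel}, we obtain
\[
\operatorname{vol}(\mathcal B)\le C_\gamma\,(2e)^n(CM^d)^n\gamma^{cm_0n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Jensen's inequality, $\loss(z_0)\lesssim1+M_2(z_0)$. So $\Prob(\mathcal E)\to1$ for a suitable constant $L_0$. We work on $\mathcal E$, with $T\ge2$ fixed and $n$ large. Sums run over $k<k_T$, and a subscript $k$ denotes evaluation at $z_k$.

Lemma~\ref{lem:discrete}(b) with $F=d\log\sigma$ gives $\sum\eta Q_k\le C$. By Lemma~\ref{lem:identities} and the energy bound,
\begin{equation}\label{eq:budget}
\sum\eta\,\Fi_k\lesssim T,\qquad\sum\eta\,G_k^2\le L_0 .
\end{equation}

\emph{Step 1: small variance.} Choose a smooth compactly supported $b$ with $\E|b-\nabla\log\ps|^2\le\varepsilon$. Lemma~\ref{lem:identities} gives
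\[
\E|\bar b-\nabla\log\ps|^2\le2\varepsilon+2\operatorname{Lip}(b)^2\big(sd+s^2(2\Fi+\Fi^\star)\big).
\]
Fix $\sigma_1=\sigma_1(\varepsilon)<1/2$ so that the right side is at most $3\varepsilon+\Fi/2$ whenever $\sigma\le2\sigma_1$. By~\eqref{eq:master},
\[
Q+\langle b,v\rangle\ge\tfrac12\Fi-\tfrac12\E|\bar b-\nabla\log\ps|^2 .
\]
Hence, for $\sigma\le2\sigma_1$,
\[
\Fi\le4Q+4\|b\|_\infty G+6\varepsilon .
\]
Let $\zeta:(0,\infty)\to[0,1]$ be smooth, equal to $1$ on $(0,\sigma_1]$ and to $0$ on $[2\sigma_1,\infty)$. Let $Z'(\sigma)=d\,\zeta(\sigma)/\sigma$. Since $Z$ is maximal at $\sigma^{(0)}$, Lemma~\ref{lem:discrete}(b) gives
\[
\sum\eta\,\zeta_kQ_k=Z(\sigma^{(k_T)})-Z(\sigma^{(0)})+o(1)\le o(1).
\]
Together with~\eqref{eq:budget}, this yields
\begin{equation}\label{eq:small}
\sum\eta\,\Fi_k\,\one\{\sigma^{(k)}\le\sigma_1\}\le6\varepsilon T+C_\varepsilon\sqrt T .
\end{equation}

\emph{Step 2: the means do not spread far.} By Lemma~\ref{lem:posterior}, given $X=x$, we have $|\Theta|\le2|x|+C+C\sqrt y$ with probability at least $1-e^{-y}$. With (A1), this gives $\Prob(|\Theta|>r)\lesssim e^{-r}$.

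Take $r=2\log T$. Choose a smooth $g$ with bounded Hessian such that $g=0$ on $B_r$, $|\nabla g|\le1$ and $g(\theta)\ge|\theta|-r-1$. By Lemma~\ref{lem:identities},
\[
\langle\nabla g,v\rangle=\E[\nabla u(X)\cdot\nabla g(\Theta)]\le\sqrt{\Fi\;\Prob(|\Theta|>r)}\lesssim\sqrt\Fi/T .
\]
Apply Lemma~\ref{lem:discrete}(b) to $\frac1n\sum_ig(\mu_i)$ and use~\eqref{eq:budget}. We obtain $M_1(z_k)\le M:=C\log T$ for all $k\le k_T$.

\emph{Step 3: the density of the iterates.} The divergence of $V$ is $n(Q-S)-\partial_\sigma^2\loss/d$. The function $\partial^2_\sigma\log p$ is the posterior mean of $d/\sigma^2-3|\Theta-x|^2/\sigma^4$ plus a variance. So $-\partial_\sigma^2\loss\ge-C/\sigma^4$.

By Lemma~\ref{lem:posterior}(c) and dominated convergence, $S\to0$ as $n\to\infty$, uniformly on the set $\{\loss\le L_0,\ \sigma\ge e^{-C(1+T)}\}$. Lemma~\ref{lem:discrete} therefore gives
\[
\log f_k(z_k)\le n\log\|\rho_0\|_\infty-nd\log(\sigma^{(k)}/\sigma^{(0)})+o(n).
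\]
For large $n$, it follows that $f_k\le C_3^n$ on $\{\sigma\ge\sigma_1\}$, where $C_3:=e\|\rho_0\|_\infty(2/\sigma_1)^d$. The constant $C_3$ does not depend on $T$.

\emph{Step 4: large variance.} Apply Lemma~\ref{lem:volume} with $\gamma=T^{-1/4}$ and the $M$ of Step 2. For $T$ large, $C_3C_2M^d\gamma^{c_2}\le e^{-1}$, and so
\[
\Prob(\mathcal E,\ z_k\in\mathcal B)\le C_\gamma e^{-n}.
\]
There are polynomially many steps. With probability tending to one, no iterate lies in $\mathcal B$.

On that event, every iterate with $\sigma^{(k)}\ge\sigma_1$ has $\Fi_k<\varepsilon$ or $G_k>\gamma$. By~\eqref{eq:budget}, the steps with $G_k>\gamma$ have total duration at most $L_0\sqrt T$. By Lemma~\ref{lem:posterior}(c), $\Fi_k\le C_\varepsilon$ whenever $\sigma^{(k)}\ge\sigma_1$. Adding~\eqref{eq:small},
\[
\operatorname{avg}\Fi_k\le8\varepsilon+C_\varepsilon/\sqrt T .
\]
Rescaling $\varepsilon$ proves the first claim. The second follows from Lemma~\ref{lem:reweight} and $\sigma\le\bar\sigma$.
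\end{proof}

\section{Geometry for a small frozen variance}

Throughout this section, (A2) holds, $\loss\le L_0$, $\sigma=A/\log n$ with $A$ fixed, and $n$ is large. Put
\[
N:=\tfrac12\log n,\qquad\tau:=e^{-N},\qquad\text{so that}\qquad sN^2=A^2/4 .
\]
Let $q:=\nu*\phi_{\sqrt{1-s}}$ and $b:=\nabla\log q$. Then $q*\phi_\sigma=\ps$, and hence
\begin{equation}\label{eq:exact}
\E_q[b(\Theta)\mid x]=\nabla\log\ps(x).
\end{equation}
We have $|\nabla\log\ps(x)+x|\le R$ and $|b(\theta)|\lesssim1+|\theta|$. So Lemma~\ref{lem:posterior}(c) gives
\begin{equation}\label{eq:crude}
|\bar b(x)|\lesssim1+|x|,\qquad|\nabla u(x)|\lesssim(1+|x|)/s .
\end{equation}
Regions that contain few students need separate treatment. We define
\[
\chi:=\frac1{1+\tau e^{u}},\qquad
J:=\E[\chi^2|\nabla u|^2],\qquad
\mathcal G:=\{p\ge\tau,\ \ps\ge\tau\},\qquad
\delta:=\frac J{N^2}+e^{-N/4}.
\]

\begin{lemma}[Sparse regions]\label{lem:holes}
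$\E[(1+|X|^2)(1-\chi^2+\one_{\mathcal G^c})]\lesssim\delta$, with a constant independent of $A$.
\end{lemma}
\begin{proof}
Let $w:=\min\{1,(4u/N-1)_+\}$. Since $\chi\ge1/2$ on $\{u\le N/2\}$, we have $\E|\nabla w|^2\le64J/N^2$. Since $\E u_-\le\int p=1$, we have
\[
\Prob(w>0)\le4(L_0+1)/N\le1/2 .
\]
Hence $\E w^2\le2\operatorname{Var}w\lesssim J/N^2$ by Fact~\ref{fact:poincare}. Integration by parts gives
\[
\E[w^2(|X|^2-R|X|)]\le-\E[w^2X\cdot\nabla\log\ps]=d\,\E w^2+2\,\E[wX\cdot\nabla w].
\]
So $\E[w^2|X|^2]\lesssim\E w^2+\E|\nabla w|^2$. It follows that $\E[(1+|X|^2)\one\{u\ge N/2\}]\lesssim J/N^2$. Also,
\begin{equation}\label{eq:tail}
\E\big[(1+|X|^2)\one\{\ps\le e^{-N/2}\}\big]\le e^{-N/4}\int(1+|x|^2)\sqrt{\ps}\lesssim e^{-N/4}.
\end{equation}
A point outside these two sets lies in $\mathcal G$ and has $1-\chi^2\le2e^{-N/2}$.
\end{proof}

\begin{lemma}[Gaussian interpolation]\label{lem:hermite}
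Let $\|\cdot\|$ be the norm of $L^2(\phi_\ell)$. If $F$ is smooth with square-integrable derivatives, then for $0\le j\le K$,
\[
\|\nabla^jF\|^2\le(2K/\ell^2)^j\Big(\|F\|^2+(\ell^2/K)^K\|\nabla^KF\|^2\Big).
\]
\end{lemma}
\begin{proof}
Let $F_i$ be the Hermite component of $F$ of degree $i$, and write $(i)_j:=i(i-1)\cdots(i-j+1)$. Then $\|\nabla^jF\|^2=\ell^{-2j}\sum_i(i)_j\|F_i\|^2$. If $i\le2K$, then $(i)_j\le(2K)^j$. If $i>2K$, then $(i)_j\le K^{j-K}(i)_K$.
\end{proof}

\begin{lemma}[Comparison of posterior averages]\label{lem:commutator}
$\E|\bar b-\nabla\log\ps|^2\lesssim\delta$.
\end{lemma}
\begin{proof}
Constants here may depend on $A$. The contribution of $\mathcal G^c$ is $O(\delta)$ by~\eqref{eq:crude} and Lemma~\ref{lem:holes}. To treat $\mathcal G$, let
\[
h:=p/\ps,\qquad K:=\lceil3(d+3)N/\log N\rceil .
\]
For every fixed $C$ and large $N$,
\begin{equation}\label{eq:K}
(CN^{-1/2})^K\le e^{-(d+3)N}.
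\end{equation}

\emph{Step 1: a pointwise expansion.} Let $\nu'$ be a nonzero finite positive measure on $B_R$, and let $\xi\in\mathbb C^d$ satisfy $|\operatorname{Im}\xi|\le1/R$. Then
\begin{equation}\label{eq:strip}
\Big|\int e^{\xi\cdot y}\nu'(dy)\Big|\ge\cos(1)\int e^{\operatorname{Re}\xi\cdot y}\nu'(dy).
\end{equation}
So $b(\theta)+\theta/(1-s)$ is bounded and holomorphic in a fixed strip about $\R^d$. Cauchy's estimates give $|\partial^\alpha b|\le\alpha!\,C^{|\alpha|}$ on $\R^d$ for $|\alpha|\ge1$. Let $P_x$ be the Taylor polynomial of $b$ at $x$ of degree $K$. Then
\[
|b(\theta)-P_x(\theta)|\le(C|\theta-x|)^{K+1}\qquad\text{for all real }\theta .
\]

Fix $x\in\mathcal G$. By Lemma~\ref{lem:posterior}(a), under the posteriors of both $\rho$ and $q$, the $j$th moment of $|\Theta-x|$ is at most $(C\sqrt{sN})^j\le(C'N^{-1/2})^j$ for $j\le K+1$. By~\eqref{eq:K}, replacing $b$ by $P_x$ changes either posterior average by at most $e^{-N}$. Expanding $\partial^\alpha P_x$ about $x$ also gives
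\[
|\E_q[\partial^\alpha P_x(\Theta)\mid x]|\le\alpha!\,C^{|\alpha|}\qquad(|\alpha|\ge1).
\]

A direct calculation gives $\E_\rho[e^{\xi\cdot\Theta}\mid x]=e^{\xi\cdot x+s|\xi|^2/2}\,p(x+s\xi)/p(x)$ for real $\xi$. Therefore
\[
\E_\rho[e^{\xi\cdot\Theta}\mid x]=\frac{h(x+s\xi)}{h(x)}\;\E_q[e^{\xi\cdot\Theta}\mid x].
\]
Apply $P_x(\partial_\xi)$ at $\xi=0$. The Leibniz rule gives
\[
\E_\rho[P_x(\Theta)\mid x]=\sum_{|\alpha|\le K}\frac{s^{|\alpha|}}{\alpha!}\,\frac{\partial^\alpha h(x)}{h(x)}\,\E_q[\partial^\alpha P_x(\Theta)\mid x].
\]
By~\eqref{eq:exact}, the term $\alpha=0$ is within $e^{-N}$ of $\nabla\log\ps(x)$. We conclude that, on $\mathcal G$,
\begin{equation}\label{eq:expansion}
|\bar b-\nabla\log\ps|\le\sum_{j=1}^K(Cs)^j\frac{|\nabla^jh|}h+2e^{-N}.
\end{equation}

\emph{Step 2: the lowest and highest derivatives.} Let $W:=(\ps)^3/(p+\tau)^2$, and let $\|\cdot\|_W$ be the norm of $L^2(W\,dx)$. On $\mathcal G$ we have $\ps/h^2\le4W$. Since $\ps\le1$, we also have $p/(p+\tau)\le\chi$ everywhere, and so
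\[
\|\nabla h\|_W^2\le J .
\]
Consider the complex polydisc of radius $\sqrt{sN}$ about a real point $x$. There $|p|\le(2\pi s)^{-d/2}e^{dN/2}\le e^{dN}$, and $|\ps|\gtrsim e^{-C|x|}\ps(x)$ by~\eqref{eq:strip}. Cauchy's estimates and $W\le(\ps)^3/\tau^2$ give
\[
\|\nabla^{K+1}h\|_W\le\big(CK/\sqrt{sN}\big)^{K+1}e^{(d+1)N}.
\]
Set $\ell:=\sqrt{s/N}$. Using $K\le N$ and~\eqref{eq:K},
\begin{equation}\label{eq:top}
(\ell/\sqrt K)^K\|\nabla^{K+1}h\|_W\le(C\sqrt K/N)^Ke^{(d+2)N}\le e^{-N}.
\end{equation}

\emph{Step 3: interpolation.} By~\eqref{eq:tweedie} and Lemma~\ref{lem:posterior}(a), $|\nabla\log p|^2\le(2/s)\log(1/\tilde p)$. Also $\log(1/\tilde p)\le2N+\log_+(\tau/p)$. Multiplying by $p/(p+\tau)$ gives
\[
|\nabla\log(p+\tau)|\lesssim\sqrt{N/s}=1/\ell\qquad\text{everywhere.}
\]
Choose $r=C\sqrt N$ with $\mathcal G\subset B_{r-1}$. For $x\in B_r$ and all $y$,
\[
|\log W(x)-\log W(y)|\lesssim|x-y|/\ell+|x-y|^2 .
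\]
So $\widetilde W:=(W\one_{B_r})*\phi_\ell$ satisfies $\widetilde W\lesssim W$ everywhere and $\widetilde W\gtrsim W$ on $\mathcal G$.

Apply Lemma~\ref{lem:hermite} to $F=\nabla h(x+\cdot)$. Its derivatives are square integrable, because they grow at most like $e^{C|y|^2}$ and $\ell$ is small. Integrate against $W(x)\one_{B_r}(x)\,dx$ and use~\eqref{eq:top}. For $1\le j\le K$, we obtain
\[
\|\one_{\mathcal G}\nabla^jh\|_W\lesssim(\sqrt{2K}/\ell)^{j-1}\big(\sqrt J+e^{-N}\big).
\]
Finally, $s\sqrt K/\ell=\sqrt{sKN}\lesssim(\log N)^{-1/2}$. So the terms of~\eqref{eq:expansion} decay geometrically in norm, and
\[
\E\big[\one_{\mathcal G}|\bar b-\nabla\log\ps|^2\big]\lesssim s^2J+e^{-2N}\lesssim\delta.\qedhere
\]
\end{proof}

\begin{proposition}[Laplacian inequality]\label{prop:key}
There is $A_0$ such that, for each fixed $A\ge A_0$ and large $n$,
\[
-\Delta_\mu\loss+\langle b,v\rangle\ge\tfrac12J-N^Cn^{-1/8}
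\qquad\text{and}\qquad
\Fi\lesssim N^2J+N^Cn^{-1/8}.
\]
\end{proposition}
\begin{proof}
Note that $e^{-N/4}=n^{-1/8}$. The expression~\eqref{eq:lap} is at least $-d/s$ pointwise. Hence
\[
-\Delta_\mu\loss\ge\E[\chi\,\Delta p/p]-\E[\chi\,S(X)]-\frac ds\,\E[1-\chi].
\]
Since $\nabla(\chi e^u)=\chi^2e^u\nabla u$, integration by parts gives
\[
\E[\chi\,\Delta p/p]=\int\chi e^u\Delta p=-\E[\chi^2\nabla u\cdot\nabla\log p]=J-\E[\chi^2\nabla u\cdot\nabla\log\ps].
\]
Adding $\langle b,v\rangle=\E[\nabla u\cdot\bar b]$, we obtain
\begin{align*}
-\Delta_\mu\loss+\langle b,v\rangle\ge J
&+\E[\chi^2\nabla u\cdot(\bar b-\nabla\log\ps)]\\
&+\E[(1-\chi^2)\nabla u\cdot\bar b]-\frac ds\,\E[1-\chi]-\E[\chi\,S(X)].
\end{align*}
We bound the four error terms in absolute value.
\begin{itemize}
\item By Lemma~\ref{lem:commutator}, the first is at most $C\sqrt{J\delta}\le J/4+C'e^{-N/4}$ for large $n$.
\item By~\eqref{eq:crude} and Lemma~\ref{lem:holes}, the second and third together are at most
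\[
C\delta/s=4CJ/A^2+Ce^{-N/4}/s,
\]
where $C$ is independent of $A$. Choose $A_0$ with $4C/A_0^2\le1/4$.
\item For the fourth, use Lemma~\ref{lem:posterior}(c), $\chi\le p/(\tau\ps)$ and $n\tau=e^N$. They give
\[
\chi S(x)\lesssim s^{-1-d/2}e^{-N}/\ps(x).
\]
Use this bound where $\ps\ge e^{-N/2}$. Elsewhere use $S(x)\lesssim(1+|x|^2)/s^2$ and~\eqref{eq:tail}. The total is at most $N^Ce^{-N/4}$.
\end{itemize}
This proves the first inequality. For the second, \eqref{eq:crude} and Lemma~\ref{lem:holes} give $\Fi-J\lesssim\delta/s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
At such a point, $v=0$ and $-\Delta_\mu\loss\le0$. Proposition~\ref{prop:key} gives $J\le2N^Cn^{-1/8}$. Hence $\Fi\le N^{C'}n^{-1/8}\le n^{-1/9}$ for large $n$.
\end{proof}

\section{Trajectory analysis for a small frozen variance}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: the initial loss.} Tile $\R^d$ by cubes of side $\sigma$. Consider the cubes that meet $\{|x|^2\le c_4\log n\}$, with $c_4$ a small constant. By (A4), each contains at least $\sqrt n$ initial means in expectation. By Chernoff's bound, with probability tending to one, each contains at least half its expected number.

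On that event, $-\log p(x)\lesssim1+|x|^2$ for $|x|^2\le c_4\log n$. For other $x$, Jensen's inequality gives $-\log p(x)\lesssim(|x|^2+M_2(z_0))/s$, which contributes $o(1)$ to the loss. So $\Prob(\mathcal E)\to1$ for a constant $L_0$ that does not depend on $A$. Fix $A\ge A_0(d,R,L_0)$ and work on $\mathcal E$.

\emph{Step 2: a Lyapunov function.} Define
\[
\Phi_k:=\frac1n\log\frac{f_k(z_k)}{q^{\otimes n}(z_k)} .
\]
Then $\Phi_0\le\log\|\rho_0\|_\infty+C(1+M_2(z_0))\le C$. Here $\dv V=-n\Delta_\mu\loss$. So Lemma~\ref{lem:discrete} and Proposition~\ref{prop:key} give
\begin{equation}\label{eq:lyapunov}
\Phi_k=\Phi_0-\sum_{j<k}\eta\,\big(-\Delta_\mu\loss+\langle b,v\rangle\big)(z_j)+O(n^{-2})\le C-\frac12\sum_{j<k}\eta\,J(z_j).
\end{equation}
We used $TN^Cn^{-1/8}\to0$ in the last step. On the other hand,
\[
\Prob(\mathcal E,\ \Phi_{k_T}\le-1)=\int_{\{f_{k_T}\le e^{-n}q^{\otimes n}\}}f_{k_T}\le e^{-n}.
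\]
Thus $\operatorname{avg}J(z_k)\lesssim1/T$ with probability tending to one. Proposition~\ref{prop:key} then gives $\operatorname{avg}\Fi(z_k)\lesssim N^2/T$. Lemma~\ref{lem:reweight} and $sN^2=A^2/4$ give the bound on the KL error.

\emph{Step 3: the loss without a weight update.} By~\eqref{eq:lyapunov}, $f_k\le e^{Cn}q^{\otimes n}$ for every $k\le k_T$. The density $q$ has Gaussian tails, uniformly in $s$. So Chernoff's bound and a union bound over $k$ give $M_2(z_k)\le C'$ for all $k$, with probability tending to one.

Let $T=n^{1/9}$. Some iterate has $\Fi\le n^{-1/10}$. At that iterate, Fact~\ref{fact:poincare} gives $\E(u-\loss)^2\lesssim n^{-1/10}$. Put $r^2=(\log n)/20$. On $B_r$ we have $\ps\gtrsim e^{-r^2}=n^{-1/20}$. By Chebyshev's inequality, the subset of $B_r$ where $u<\loss-1/\log n$ has volume $O(n^{-1/20}\log^2n)$.

On this subset $p\le s^{-d/2}$. On the rest of $B_r$, $p\le e^{-\loss+1/\log n}\ps$. The second moment of $p$ is bounded, so
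\[
1-C/r^2\le\int_{B_r}p\le e^{-\loss+1/\log n}+o(1/\log n).
\]
Hence $\loss\lesssim1/\log n$ at this iterate. By Lemma~\ref{lem:discrete}(b), the loss increases by at most $O(n^{-2})$ afterwards.
\end{proof}

\end{document}
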